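\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\renewcommand\bibsection{\section*{\refname}}

\newtheorem{rcond}{Regularity Conditions}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\uPi}{\overline{\Pi}}
\newcommand{\uGamma}{\overline{\Gamma}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Inferential models in large samples: a short proof of the possibilistic Bernstein--von Mises theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the possibilistic Bernstein--von Mises theorem}
\institute{}
\maketitle

\begin{abstract}
The possibilistic Bernstein--von Mises theorem of Martin and Williams says that the centered and scaled contour of a likelihood-based inferential model (IM) converges to the Gaussian contour. We prove this under the original hypotheses, using a Taylor expansion, a change of measure and Fatou's lemma. Every limit theorem is applied at the true parameter only. The original theorem also makes a second assertion, about fixed compact hypotheses, which it presents as a consequence of the first. We show that this assertion is false as stated, even if the assumptions hold at every parameter value. We then prove it, by a short covering argument, when the maximum likelihood estimator stays in a compact set on which the densities have an integrable envelope.

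\keywords{Asymptotics; change of measure; consistency; possibility theory; relative likelihood}
\end{abstract}

\section{Introduction}
\label{S:intro}

\citet[][Sec.~2.3]{martin2015} observes that a sharper large-sample theory for plausibility functions would need ``some uniform control on the small quantiles'' of the relative likelihood. The difficulty comes from the way a likelihood-based inferential model (IM) is built. Its contour at $\theta$ is a probability computed under $\prob_\theta$, so a statement about the whole contour involves a continuum of sampling distributions, whereas the theorem of \citet{wilks1938} treats one at a time. \citet[][Theorem~1]{mw2024} announced that, under classical smoothness conditions, the contour is nevertheless asymptotically Gaussian, and deferred the proof. The only proof we know of is in \citet{mw2025}, which later work cites for the result \citep[e.g.,][]{raner2026, martinpatel2026}. It treats a variant, uniform over fixed compact sets of parameters, that assumes quadratic mean differentiability throughout the model and a global Lipschitz bound on the log-densities. Its ingredients include a central limit theorem that is locally uniform in the parameter \citep{bkrw1998} and a uniform likelihood expansion that rests on empirical process theory \citep[][proof of Theorem~7.12]{vaart1998}.

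This paper proves the contour limit of \citet{mw2024}, under its original hypotheses, with neither ingredient. The limit involves only parameters within $O(n^{-1/2})$ of the truth. For these, $\prob_\theta$ is obtained from the true distribution by reweighting with a ratio of relative likelihoods, so the expansion that describes the observed relative likelihood also calibrates it. The reweighting is the idea behind Le~Cam's third lemma \citep[][Sec.~6.2; see also Theorem~16.7]{vaart1998}, and stability under $n^{-1/2}$-perturbations plays a similar role for the parametric bootstrap in \citet{beran1997}. We carry out the calculation directly.

The second assertion of the original theorem concerns fixed compact hypotheses that exclude the truth. We do not prove it as printed, because it is false (Proposition~\ref{prop:counter}). We prove it under additional conditions, which hold on an open parameter space if consistency is uniform on compact sets and differentiation under the integral is justified by domination. The argument adapts the covering method of \citet{wald1949} and \citet{bahadur1967}.

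\section{Background}

\subsection{Possibility theory}

A possibility contour is a $[0,1]$-valued function with supremum 1, and the possibility of a set is the supremum of the contour over that set. Throughout, $Z$ is a standard normal vector in $\RR^d$, and
\[ g(z) = e^{-|z|^2/2}, \qquad G(r) = \prob\{ g(Z) \leq r \}. \]
The distribution function $G$ is continuous, hence uniformly continuous. The Gaussian contour is the probability-to-possibility transform \citep{dubois2004} of the law of $Z$. It and its possibility measure are
\[ \gamma(z) = G\{g(z)\}, \qquad \uGamma(B) = \sup_{z \in B} \gamma(z). \]
Note that $\gamma$ is continuous and vanishes at infinity.

\subsection{Inferential models}

Let $\prob_\theta$, for $\theta \in \TT \subseteq \RR^d$, have density $p_\theta$ with respect to a $\sigma$-finite measure $\nu$, and put $\ell_\theta = \log p_\theta$. Dots denote derivatives in $\theta$. The data $X^n = (X_1,\ldots,X_n)$ are iid, and $\Theta$ is the true parameter. Write $L_{x^n}(\theta) = \prod_i p_\theta(x_i)$, and define the relative likelihood and its distribution function by
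\[ R(x^n,\theta) = \frac{L_{x^n}(\theta)}{\sup_{\vartheta \in \TT} L_{x^n}(\vartheta)}, \qquad G_{n,\theta}(r) = \prob_\theta\{ R(X^n,\theta) \leq r \}. \]
The IM of \citet{martin2015, martin2022} has contour and possibility measure
\[ \pi_{x^n}(\theta) = G_{n,\theta}\{ R(x^n,\theta) \}, \qquad \uPi_{x^n}(H) = \sup_{\theta \in H} \pi_{x^n}(\theta). \]
Let $\hat\theta_n$ be the maximum likelihood estimator, a global maximizer of $L_{X^n}$. Put $J_n(\theta) = -\sum_i \ddot\ell_\theta(X_i)$, so that $J_n = J_n(\hat\theta_n)$ is the observed information. The centered and scaled contour is
\[ \check\pi_{X^n}(z) = \pi_{X^n}(\hat\theta_n + J_n^{-1/2} z). \]
Such quantities need only be defined on events whose probability tends to 1. If a supremum is not measurable, its probabilities and expectations are outer ones.

\section{The possibilistic Bernstein--von Mises theorem}

\subsection{Preview}

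Suppose that a single observation is normal with mean $h$ and identity covariance, and that the true mean is 0. The observation is then $Z$, the relative likelihood at $h$ is $g(h-Z)$, and the likelihood ratio of $h$ to 0 is $g(h-Z)/g(Z)$. The law of the relative likelihood under $h$ can therefore be computed under the truth. For bounded measurable $f$,
\begin{equation}
\label{eq:shift}
\E\Bigl[ f\{g(h-Z)\} \frac{g(h-Z)}{g(Z)} \Bigr] = \int f\{g(h-z)\} \frac{g(h-z)}{(2\pi)^{d/2}} \, dz = \E f\{g(Z)\}.
\end{equation}
The answer does not depend on $h$, which is why the contour in this model is exactly Gaussian. The proof below passes to the limit in this identity. No uniform integrability has to be checked, since Fatou's lemma applied to $f$ and to $1-f$ gives both of the inequalities needed.

\subsection{Main result}

The conditions are those of \citet{mw2024}, who take them from \citet[][Theorem~7.63]{schervish1995}. Nonsingularity of the Fisher information, implicit in the former and assumed in the latter, is written out here.

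\begin{rcond}
The point $\Theta$ is interior to $\TT$, and the following hold.
\begin{enumerate}
\item All the $p_\theta$ are positive on the same set.
\item For almost every $x$ in that set, $\theta \mapsto \ell_\theta(x)$ is of class $C^2$.
\item One may differentiate under the integral sign, so that $\E_\Theta \dot\ell_\Theta = 0$ and $\E_\Theta \dot\ell_\Theta \dot\ell_\Theta^\top = -\E_\Theta \ddot\ell_\Theta$. This matrix, denoted by $I$, is finite and nonsingular.
\item On a neighborhood of $\Theta$, the map $\theta \mapsto \ddot\ell_\theta(x)$ has a Lipschitz constant $M(x)$ with $\E_\Theta M < \infty$.
\end{enumerate}
\end{rcond}

After restricting the sample space, we may assume that $p_\theta(x)$ is positive and $C^2$ in $\theta$ for every $x$. The two conclusions at issue, both in $\prob_\Theta$-probability as $n \to \infty$, are
\begin{gather}
\sup_{z \in K} \bigl| \check\pi_{X^n}(z) - \gamma(z) \bigr| \to 0, \label{eq:contour} \\
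\bigl| \uPi_{X^n}(H) - \uGamma\{ J_n^{1/2}(H - \hat\theta_n) \} \bigr| \to 0. \label{eq:sets}
\end{gather}
Assuming the regularity conditions and consistency of $\hat\theta_n$, the original theorem asserts \eqref{eq:contour} for compact $K \not\ni 0$ and \eqref{eq:sets} for compact $H \not\ni \Theta$.

\begin{theorem}
\label{thm:main}
Assume the regularity conditions, and that $\hat\theta_n \to \Theta$ in $\prob_\Theta$-probability.
\begin{enumerate}
\item[(a)] The limit \eqref{eq:contour} holds for every compact $K \subset \RR^d$. Consequently, \eqref{eq:sets} holds uniformly over all sets $H \subseteq \hat\theta_n + J_n^{-1/2} K$.
\item[(b)] Let $H$ be a fixed compact set with $\prob_\theta \neq \prob_\Theta$ for all $\theta \in H$. Suppose that some compact $C$, with $H \subseteq C \subseteq \TT$, satisfies
\begin{gather}
\int \sup_{\theta \in C} p_\theta \, d\nu < \infty, \label{eq:envelope} \\
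\eta_n := \sup_{\theta \in H} \prob_\theta( \hat\theta_n \notin C ) \to 0, \label{eq:escape}
\end{gather}
where nonexistence of $\hat\theta_n$ counts as $\hat\theta_n \notin C$. Then \eqref{eq:sets} holds.
\end{enumerate}
\end{theorem}

Part~(a) contains the first assertion of the original theorem, with no added assumption and with the origin allowed in $K$.

Part~(b) gives the second assertion when the original hypotheses are read in a stronger sense. Suppose that $\TT$ is open and that Condition~3 is justified as in \citet{cramer1946}, so that near each parameter value $|\dot p_\theta|$ is bounded by a fixed $\nu$-integrable function. The mean value theorem then gives \eqref{eq:envelope} for every compact $C$. Suppose also that $\hat\theta_n$ is consistent uniformly on compact sets. Then the model is identifiable, and \eqref{eq:escape} holds for any compact neighborhood $C$ of $H$. Under this reading, \eqref{eq:sets} holds for all compact $H \not\ni \Theta$. If $\TT$ is instead compact, then \eqref{eq:escape} is automatic with $C = \TT$. In general, however, \eqref{eq:escape} cannot be dropped.

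\begin{proposition}
\label{prop:counter}
There is an identifiable model with $\TT = \RR$ in which the regularity conditions hold at every parameter value, $\hat\theta_n$ is consistent at every parameter value, and \eqref{eq:envelope} holds for every compact $C$, but the left side of \eqref{eq:sets} tends to $1$ in probability for $\Theta = -1$ and $H = [0,1]$.
\end{proposition}

The model is constructed in Example~\ref{ex:counter} below.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We use two elementary facts about convergence in distribution \citep[][Lemmas~2.2 and 2.11]{vaart1998}. Fatou's lemma says that if nonnegative variables $W_n$ converge in distribution to $W$, then $\liminf \E W_n \geq \E W$. P\'olya's theorem says that distribution functions converging weakly to a continuous distribution function converge uniformly. Fix $c < \infty$ and put
\[ \theta_{n,h} = \Theta + (nI)^{-1/2} h, \qquad Z_n = (nI)^{1/2} (\hat\theta_n - \Theta). \]
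All stochastic limits are under $\prob_\Theta$.

\paragraph{Step 1: expansion.}
Let $B_n$ be the smallest closed ball centered at $\Theta$ that contains $\hat\theta_n$ and all $\theta_{n,h}$ with $|h| \leq c$. Its radius $r_n$ is $o_P(1)$. So, with probability tending to 1, $B_n$ lies in the interior of the neighborhood in Condition~4, and
\begin{equation}
\label{eq:hessian}
\sup_{\theta \in B_n} \Bigl\| \frac{J_n(\theta)}{n} - I \Bigr\| \leq \Bigl\| \frac{J_n(\Theta)}{n} - I \Bigr\| + \frac{r_n}{n} \sum_{i=1}^n M(X_i) = o_P(1)
\end{equation}
by the law of large numbers. The gradient of the log-likelihood vanishes at the interior maximizer $\hat\theta_n$. Taylor's formula about $\hat\theta_n$, with integral remainder, therefore gives
\begin{align*}
\textstyle\sum_i \dot\ell_\Theta(X_i) & = n \{ I + o_P(1) \} (\hat\theta_n - \Theta), \\
-2 \log R(X^n,\theta) & = n (\theta - \hat\theta_n)^\top \{ I + o_P(1) \} (\theta - \hat\theta_n),
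\end{align*}
uniformly in $\theta \in B_n$. By the first line and the central limit theorem, $Z_n \to Z$ in distribution. Since $\theta_{n,h} - \hat\theta_n = (nI)^{-1/2}(h - Z_n)$, the second line then gives
\begin{equation}
\label{eq:expansion}
\sup_{|h| \leq c} \bigl| R(X^n,\theta_{n,h}) - g(h - Z_n) \bigr| = o_P(1).
\end{equation}

\paragraph{Step 2: change of measure.}
We claim that
\begin{equation}
\label{eq:calibration}
\sup_{|h| \leq c} \, \sup_r \bigl| G_{n,\theta_{n,h}}(r) - G(r) \bigr| \to 0.
\end{equation}
By compactness of the ball and P\'olya's theorem, it is enough to show that $G_{n,\theta_n} \to G$ weakly whenever $\theta_n = \theta_{n,h_n}$ with $|h_n| \leq c$ and $h_n \to h$. Let $f: [0,1] \to [0,1]$ be continuous. By Condition~1,
\[ \int f \, dG_{n,\theta_n} = \E_\Theta \Bigl[ f\{ R(X^n,\theta_n) \} \frac{L_{X^n}(\theta_n)}{L_{X^n}(\Theta)} \Bigr]. \]
The likelihood ratio equals $R(X^n,\theta_n)/R(X^n,\Theta)$ whenever $\hat\theta_n$ exists. By \eqref{eq:expansion}, used at $h_n$ and at 0, and because $g > 0$, the variable in brackets converges in distribution to the one in brackets in \eqref{eq:shift}. Fatou's lemma and \eqref{eq:shift} give
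\[ \liminf_{n \to \infty} \int f \, dG_{n,\theta_n} \geq \int f \, dG. \]
The same inequality for $1-f$ gives $\limsup \int f \, dG_{n,\theta_n} \leq \int f \, dG$. This proves \eqref{eq:calibration}.

\paragraph{Step 3: substitution.}
By \eqref{eq:expansion}, \eqref{eq:calibration} and uniform continuity of $G$,
\[ \Delta_n(c) := \sup_{|h| \leq c} \bigl| \pi_{X^n}(\theta_{n,h}) - \gamma(h - Z_n) \bigr| = o_P(1). \]
Now $\hat\theta_n + J_n^{-1/2} z = \theta_{n,h}$ for $h = Z_n + S_n z$, where $S_n = (nI)^{1/2} J_n^{-1/2}$ tends in probability to the identity by \eqref{eq:hessian}. On the event $\{\sup_{z \in K} |Z_n + S_n z| \leq c\}$,
\[ \sup_{z \in K} | \check\pi_{X^n}(z) - \gamma(z) | \leq \Delta_n(c) + \sup_{z \in K} | \gamma(S_n z) - \gamma(z) | = o_P(1). \]
Since $\sup_{z \in K} |Z_n + S_n z|$ is bounded in probability and $c$ is arbitrary, \eqref{eq:contour} follows. Finally, if $H \subseteq \hat\theta_n + J_n^{-1/2} K$, then the left side of \eqref{eq:sets} is at most the left side of \eqref{eq:contour}. \qed

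\subsection{Proof of Theorem~\ref{thm:main}(b)}

The set $H$ is at positive distance from $\Theta$, while $\hat\theta_n \to \Theta$ and $J_n/n \to I$ in probability. Hence $\inf_{\theta \in H} |J_n^{1/2}(\theta - \hat\theta_n)| \to \infty$ in probability, and
\begin{equation}
\label{eq:gauss.zero}
\uGamma\{ J_n^{1/2}(H - \hat\theta_n) \} = o_P(1).
\end{equation}
This much holds for every compact $H \not\ni \Theta$, without \eqref{eq:envelope} or \eqref{eq:escape}. It remains to show that $\uPi_{X^n}(H) = o_P(1)$. We bound $G_{n,\theta}$ by envelopes, as in \citet{bahadur1967}, and the observed relative likelihood by Hellinger brackets, as in \citet{wongshen1995}. One finite cover serves both purposes.

The affinity $\int (p_\theta p_\Theta)^{1/2} d\nu$ is less than 1 on $H$, and is continuous there by \eqref{eq:envelope} and dominated convergence. Let $\rho < 1$ be its maximum on $H$, and choose $\eps > 0$ with
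\[ \lambda := (1+\eps^2)^{1/2} (\rho + \eps) < 1. \]
By dominated convergence again, each point of $C$ has a neighborhood $U$ in $C$ with $\int (\sup_U p_\vartheta - \inf_U p_\vartheta) \, d\nu \leq \eps^2$. Cover $C$ by finitely many of these, $U_1,\ldots,U_N$, and put $\bar p_j = \sup_{U_j} p_\vartheta$. Then $\int \bar p_j \, d\nu \leq 1 + \eps^2$. If $U_j$ contains a point $\theta \in H$, then also, by Cauchy--Schwarz,
\begin{equation}
\label{eq:affinity}
\int (\bar p_j p_\Theta)^{1/2} d\nu \leq \int (p_\theta p_\Theta)^{1/2} d\nu + \int \{ (\bar p_j - p_\theta) p_\Theta \}^{1/2} d\nu \leq \rho + \eps.
\end{equation}

For samples with $\hat\theta_n \in C$ and $R(x^n,\theta) \leq r$, we have $L_{x^n}(\theta) \leq r \sum_j \prod_i \bar p_j(x_i)$. Integrating, these samples have $\prob_\theta$-probability at most $r N (1+\eps^2)^n$. Since $\min(1,t) \leq t^{1/2}$, it follows that
\[ G_{n,\theta}(r) \leq \eta_n + \{ N (1+\eps^2)^n \, r \}^{1/2}, \quad \theta \in H. \]
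Take $r = R(X^n,\theta)$, which for $\theta \in U_j$ is at most $\prod_i \bar p_j(X_i)/p_\Theta(X_i)$. Then
\[ \uPi_{X^n}(H) \leq \eta_n + \{ N (1+\eps^2)^n \}^{1/2} \sum_{j: \, U_j \cap H \neq \emptyset} \; \prod_{i=1}^n \Bigl\{ \frac{\bar p_j(X_i)}{p_\Theta(X_i)} \Bigr\}^{1/2}. \]
By \eqref{eq:affinity}, the right side has $\prob_\Theta$-expectation at most $\eta_n + N^{3/2} \lambda^n \to 0$. \qed

\section{Illustrations}

Neither example is needed for Theorem~\ref{thm:main}. The first checks its conditions in a standard class of models, and the second proves Proposition~\ref{prop:counter}.

\begin{example}
{\em Exponential families}. Let $p_\theta(x) = \exp\{\theta^\top t(x) - \psi(\theta)\}$ be a minimal family with open natural parameter space $\TT$, such as the Bernoulli family. It is identifiable, it satisfies the regularity conditions, and $\hat\theta_n$ is consistent. Let $C$ be a compact neighborhood of a compact $H \not\ni \Theta$. On a closed cube in $\TT$, convexity bounds $e^{\theta^\top t(x)}$ by the sum of its values at the vertices, and finitely many such cubes cover $C$. This gives \eqref{eq:envelope}. The mean map $\dot\psi$ is a homeomorphism onto an open set, so $\dot\psi(C)$ contains the $\delta$-neighborhood of $\dot\psi(H)$ for some $\delta > 0$. Since $\hat\theta_n \in C$ whenever $n^{-1} \sum_i t(X_i) \in \dot\psi(C)$, Chebyshev's inequality gives $\eta_n \leq \max_H \operatorname{tr} \ddot\psi / (n\delta^2)$. Thus \eqref{eq:sets} holds for every compact $H \not\ni \Theta$.
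\end{example}

\begin{example}
\label{ex:counter}
{\em A false hypothesis whose possibility tends to 1}. Tall, narrow spikes are a classical way to defeat maximum likelihood \citep{bahadur1958, lecam1990}. Here they are attached to observations that are too rare to matter at any fixed parameter value, but do matter along the sequence $\theta = 1/m$.

\paragraph{The model.}
An observation is $x = (y,k,u)$, where $y \in \RR$, the label $k$ is in $\{0,1,2,\ldots\}$, and $u$ is on the circle $\RR/\mathbb{Z}$. The measure $\nu$ is the product of Lebesgue, counting and uniform measures. For $\theta \in \RR$, put
\[ a_\theta(k) = 4^{-k} e^{-k^2 (k\theta - 1)^2} \quad (k \geq 1), \qquad a_\theta(0) = 1 - \sum_{k \geq 1} a_\theta(k) \geq \tfrac23. \]
Let $b: \RR \to [0,\frac12]$ be smooth, equal to $\frac12$ on $[2,3]$ and to 0 outside $(1,4)$. Let $s_k$ be a smooth probability density on the circle with maximum $s_k(0) = \exp(6^k)$. With $\varphi$ the standard normal density, define
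\begin{align*}
q_\theta(u \mid k) & = 1 - b(\theta - k) + b(\theta - k) \, s_k(u - \theta), \\
p_\theta(x) & = \varphi(y - \theta) \, a_\theta(k) \, q_\theta(u \mid k).
\end{align*}
Then $\frac12 \leq q_\theta(u \mid k) \leq \exp(6^k)$, and $q_\theta(u \mid k) = 1$ unless $k+1 < \theta < k+4$. In particular, $p_\theta \leq 1$ for $\theta \in H = [0,1]$. The model is identifiable because $y$ has mean $\theta$.

\paragraph{Regularity.}
For $k \geq 1$, the $j$th derivative of $\theta \mapsto a_\theta(k)$ is bounded by $c_j k^{2j} 4^{-k}$, with $c_j$ depending only on $j$. So $a_\theta(0)$ is smooth, with bounded derivatives. For $\theta$ in a bounded interval, $q_\theta(\cdot \mid k) \equiv 1$ for all but finitely many $k$, so $q_\theta$ and each of its $\theta$-derivatives are bounded uniformly in $(k,u)$. Thus $p_\theta$ is positive and smooth in $\theta$, and on bounded intervals it and its derivatives have $\nu$-integrable envelopes. This gives Conditions~1 and 2, differentiation under the integral sign, and \eqref{eq:envelope}.

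The terms $\log \varphi(y-\theta)$ and $\log a_\theta(k)$, $k \geq 1$, are quadratic in $\theta$. The third derivative of $\ell_\theta(x)$ is therefore bounded on bounded intervals, uniformly in $x$, which gives Condition~4. The information is finite because the score is $O(1 + |y| + k^4)$ and $a_\theta(k) \leq 4^{-k}$. It is at least 1 because $y$ is independent of $(k,u)$.

\paragraph{Consistency.}
Put $V(x) = 1 + y^2 + k^4$. Then $\E_\theta V$ is finite for all $\theta$, and $v := \sup_{\theta \in H} \E_\theta V < \infty$. From the formulas for $\varphi$ and $a_\vartheta$, there is an absolute constant $A$ such that, for all $\vartheta$ and $x$,
\begin{equation}
\label{eq:bounds}
\log\{ 2 q_\vartheta(u \mid k) \} - A (1 + \vartheta^2) V(x) \leq \ell_\vartheta(x) \leq 6^k,
\end{equation}
and the first term on the left is nonnegative. For each fixed $\theta$, we have $|k\theta - 1| \geq 1$, and so $a_\theta(k) \leq e^{-k^2}$, for all large $k$. Hence $6^k$ is $\prob_\theta$-integrable and, by \eqref{eq:bounds}, so is $\sup_\vartheta (\ell_\vartheta - \ell_\theta)$. Also $p_\vartheta(x) \to 0$ as $|\vartheta| \to \infty$, so $\hat\theta_n$ always exists.

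Wald's consistency theorem \citep[][Theorem~5.14, applied on the extended real line]{vaart1998} states the following. If a model indexed by $\RR$ is identifiable, $\vartheta \mapsto p_\vartheta(x)$ is continuous and vanishes at infinity for each $x$, and $\E_\theta \sup_\vartheta (\ell_\vartheta - \ell_\theta) < \infty$, then $\hat\theta_n \to \theta$ in $\prob_\theta$-probability. We have just checked these hypotheses at every $\theta$.

\paragraph{Failure of \eqref{eq:sets}.}
Let $\Theta = -1$, and let $k_i$ be the label of $X_i$. By \eqref{eq:bounds} and the strong law, there is a constant $D$ such that, $\prob_\Theta$-almost surely, for all large $n$,
\begin{equation}
\label{eq:observed}
\sup_{\theta \in H} \{ -\log R(X^n,\theta) \} \leq \sum_{i=1}^n \{ 6^{k_i} + 2A \, V(X_i) \} \leq Dn.
\end{equation}
For $n \geq 5$, define $m$ by $5^m \leq n < 5^{m+1}$, and consider a sample $\tilde x^n$ drawn from $\prob_{1/m}$. Since $a_{1/m}(m) = 4^{-m}$, the probability that no observation has label $m$ is at most $\exp\{-(5/4)^m\}$. By Markov's inequality, the probability that $\sum_i V(\tilde x_i) > mn$ is at most $v/m$.

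Outside these two events, pick an observation $(y,m,u)$, and pick $\vartheta \in [m+2, m+3]$ congruent to $u$ modulo 1. Then $2 q_\vartheta(u \mid m) \geq \exp(6^m)$. Using $L_{\tilde x^n}(1/m) \leq 1$ and \eqref{eq:bounds},
\[ -\frac1n \log R(\tilde x^n, 1/m) \geq \frac1n \log L_{\tilde x^n}(\vartheta) \geq \frac15 \Bigl( \frac65 \Bigr)^m - A m \{ 1 + (m+3)^2 \}. \]
The right side exceeds $D$ for large $n$, so $G_{n,1/m}(e^{-Dn}) \to 1$. By \eqref{eq:observed}, almost surely for large $n$,
\[ \uPi_{X^n}(H) \geq \pi_{X^n}(1/m) \geq G_{n,1/m}(e^{-Dn}) \to 1. \]
Together with \eqref{eq:gauss.zero}, this proves Proposition~\ref{prop:counter}. \qed
\end{example}

The model in Example~\ref{ex:counter} does not satisfy the global Lipschitz condition of \citet{mw2025}. We neither reprove nor contradict the variant stated there.

\section{Conclusion}

The Gaussian limit of the IM's contour, on which its asymptotic efficiency rests, follows from the textbook expansion of the likelihood at the true parameter and one change of measure. Smoothness enters the proof of Theorem~\ref{thm:main}(a) only in Step~1, so the remaining steps apply under any other conditions that give the conclusions of that step. Ruling out a fixed false hypothesis is a separate matter. It depends on how the relative likelihood behaves under the false parameter values, and Example~\ref{ex:counter} shows that pointwise regularity and consistency do not control this. Conditions \eqref{eq:envelope} and \eqref{eq:escape} are enough, though we do not claim that they are the weakest possible.

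\end{document}
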